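# Private Federated Learning without Decoding: Noisy SGD Adapts to Compressible Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) adds noise to all $d$ parameters of a model. Since gradients are often compressible, many private federated methods try to remove this noise by decoding a sparse update. We prove that on smooth nonconvex objectives, plain noisy SGD benefits from compressibility with no decoder.

Let $\nu^2$ be the per-coordinate variance of one private gradient estimate that uses the whole privacy budget. With unit smoothness, unit initial gap and no clipping bias, the standard bound on the squared gradient norm is $O(\nu\sqrt d)$. Suppose that some $m$-bit compressor keeps a constant fraction of the gradient energy along the run. With a step size tuned to $m$ and enough rounds, we improve the bound to $O(\nu\sqrt m)+\tilde O(\nu^2d)$. The compressor may be unknown and may change between rounds.

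For full-batch methods, the remaining $d$ can be replaced by a squared Gaussian width $D$ of the gradients. We prove that the term $\nu^2D$ is necessary under central zero-concentrated DP. If the gradient directions have small width over the entire parameter space, one locally private bit per client suffices, and the number of clients depends on that width instead of $d$.

## 1 Introduction

In federated learning (FL), a server trains a model from messages sent by clients who keep their data. A large model makes both **privacy** and **communication** expensive. A gradient has $d$ coordinates, and the Gaussian mechanism perturbs all of them. For an $L$-smooth objective with initial gap $\Delta$, the usual analysis (Ghadimi and Lan 2013) gives

$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim \nu\sqrt{L\Delta d}.\tag{1}$$

Zhang, Xie, and Yin (2024) proposed DPSFL to reduce both costs. Clients add noise to a count sketch, and the server decodes the heavy coordinates with a top-$k$ step and error feedback. Their motivating idea is that compressible gradients should suffer less from DP noise. We ask how far this idea is true, and how much of the gain requires the decoder.

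**Challenge 1: Using compressibility that the algorithm cannot see.** Plain noisy SGD moves in all $d$ directions. A heavy coordinate at the current iterate says nothing about the curvature in these directions, so the usual one-step analysis cannot use it.

**Solution:** We prove a statement about every smooth objective. In each seminorm, the gradient at a random iterate is no larger than an isotropic Gaussian vector, up to an explicit remainder. Gaussian vectors are incompressible, so a compressible gradient must be small. The proof tracks the entropy of the iterates together with their loss.

**Challenge 2: Taking large steps despite sketching and clipping errors.** The argument above needs small steps, and it measures clipping bias in the full Euclidean norm.

**Solution:** We sharpen the descent lemma, so that an error counts only through its correlation with the set of all gradients. This gives few rounds and one-bit messages when that set has small width.

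**Our main contributions:**

- We bound the gradients of noisy SGD in all seminorms at once, assuming only that $f$ is smooth and bounded below. The leading constant is sharp (Theorem 2).
- Suppose that a dictionary of complexity $m$ captures a constant fraction of the gradient energy along the run. One heavy coordinate gives $m=O(\log d)$. With no clipping bias, a step size tuned to $m$ and polynomially many rounds, we improve (1) for full-batch private gradient descent to
$$\mathbb E\|\nabla f(\hat w)\|^2\le O\big(\nu\sqrt{L\Delta m}\big)+\tilde O(\nu^2D).$$
Here $D\le d$ is the width of the run. A version with $D=d$ holds for a one-bit local protocol (Theorem 3).
- Under a width assumption on all gradients, we remove $d$ from the number of rounds and clients of the one-bit protocol (Theorem 4).
- We prove a lower bound for an unknown dictionary. In the central model, it shows that plain private gradient descent is optimal up to a logarithm whenever the term $\nu^2D$ dominates (Theorem 5).

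## 2 Related work

### 2.1 Differentially Private Learning in High Dimension

**General objectives.** DP-SGD (Bassily, Smith, and Thakurta 2014; Abadi et al. 2016) clips gradients and adds Gaussian noise. For individually smooth losses in the central model, Arora et al. (2023) use variance reduction to improve (1) to about $(\nu\sqrt d)^{4/3}$. They also prove a lower bound of about $\nu^2d$. Lowy, Ullman, and Wright (2024) give further improvements.

**Algorithms that use structure.** Talwar, Thakurta, and Zhang (2014) use the Gaussian width of a convex constraint set. Zhou, Wu, and Banerjee (2021) project onto a subspace estimated from public data. Ghazi et al. (2024) assume that individual gradients are sparse and denoise by projection. Zhang and Xie (2026) confine the noise to a privately selected support. Their energy-capture coefficient plays the role of our $\tau$.

**Structure used implicitly.** Noisy gradient descent avoids the ambient dimension for generalized linear models (Song et al. 2021). The same holds for convex losses with gradients near fixed subspaces (Li et al. 2022), and under trace conditions on the Hessian (Ma, Marinov, and Zhang 2022).

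**In summary**, these results either build the structure into the algorithm or assume a subspace or spectral condition. Our Theorem 3 needs only that some compressor would have kept part of the gradient.

### 2.2 Sketches and Langevin Dynamics

**Sketches.** DPSFL builds on FetchSGD (Rothchild et al. 2020). Li, Chen, and Banerjee (2025) analyze private Gaussian sketches under a condition on the Hessian spectrum. Our one-bit message is a Gaussian version of the randomizer of Duchi, Jordan, and Wainwright (2018), shortened with public randomness as in Bassily and Smith (2015). The novelty lies in its analysis.

**Langevin dynamics.** Balasubramanian et al. (2022) bound the averaged relative Fisher information of nonconvex Langevin Monte Carlo. Altschuler and Chewi (2024) prove that the gradient is sub-Gaussian under the stationary law. These are the closest antecedents of our proof. We also use virtual sequences (Stich, Cordonnier, and Jaggi 2018) and the generator form of Stein's method (Barbour 1990).

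**In summary**, the balance between entropy and loss is known from sampling. We derive from it a finite-time comparison in every seminorm. This comparison tolerates dependent sketching noise, and its remainder adapts to the width of the gradients.

## 3 Preliminaries

The objective $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $d\ge2$. Training starts at $w^0=0$, where $f(0)-\inf f\le\Delta$. The output $\hat w$ is uniform on $w^0,\dots,w^{T-1}$.

We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides $\log(T+1)$.

### 3.1 Differential Privacy

Two inputs are adjacent if the data of one client is replaced arbitrarily. A mechanism is $\epsilon$-DP if adjacency changes the probability of each event by a factor of at most $e^\epsilon$. It is $\rho$-zCDP if the Rényi divergence of each order $\lambda>1$ between its outputs on adjacent inputs is at most $\rho\lambda$. *Central* privacy concerns the server's output. *Local* privacy concerns each client's messages.

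We use four facts from Bun and Steinke (2016).

- Gaussian noise of variance $\sigma^2$ on a query of sensitivity $\delta$ gives $\delta^2/(2\sigma^2)$-zCDP.
- The parameters $\rho$ add under composition.
- $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP.
- Under $\rho$-zCDP, replacing $k$ clients gives KL divergence at most $k^2\rho$.

### 3.2 Noisy SGD

**Definition 1 (Noisy SGD).** A run has the form

$$w^{t+1}=w^t-\eta(u^t+\sigma z^t),\qquad 0\le t<T,$$

where $\sigma>0$ and the following hold for some filtration $(\mathcal F_t)$. Both $u^t$ and $z^t$ are $\mathcal F_{t+1}$-measurable, $z^t$ is standard Gaussian and independent of $\mathcal F_t$, and $\mathbb E\|u^t\|^2\le V^2$. The vector $u^t$ may depend on $z^t$. We set

$$\mu^t=\mathbb E[u^t\mid\mathcal F_t],\qquad B^2=\frac1T\sum_t\mathbb E\|\mu^t-\nabla f(w^t)\|^2,\qquad \nu^2=\frac{\sigma^2}T.$$

In our applications $B$ is the clipping bias.

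### 3.3 Compressible Gradients

A *dictionary* is a nonempty subset $A$ of the unit ball. Its seminorm and its complexity are

$$\|x\|_A=\sup_{q\in A}|\langle q,x\rangle|,\qquad m(A)=\mathbb E\|Z\|_A^2.$$

Every seminorm has this form after rescaling.

**Definition 2 (Compressibility).** A run is $(m,\tau)$-compressible, for $0<\tau\le1$, if there are nonrandom dictionaries $A_t$ with $m(A_t)\le m$ and

$$\sum_t\mathbb E\|\nabla f(w^t)\|_{A_t}^2\ge\tau\sum_t\mathbb E\|\nabla f(w^t)\|^2.$$

This condition concerns only the global gradient, so client gradients may be dense. Each row of Table 1 is sufficient, in any orthonormal basis.

*Table 1: Examples of compressibility.*

| Property of $g=\nabla f(w^t)$ | $m$ |
|---|---|
| A heavy coordinate as defined in DPSFL: $\max_j g_j^2\ge\tau\lVert g\rVert^2$ | $O(\log d)$ |
| The top $k$ coordinates hold a fraction $\tau$ of $\lVert g\rVert^2$ | $O(k\log(ed/k))$ |
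| As a $d_1\times d_2$ matrix, its best rank-$k$ part holds a fraction $\tau$ | $O(k(d_1+d_2))$ |
| A $k$-bit compressor $Q_t$ has $\lVert Q_t(g)-g\rVert^2\le(1-\tau)\lVert g\rVert^2$ | $O(k)$ |

**Definition 3 (Width).** Let $\omega_t=\sup\mathbb E\langle\nabla f(w^t),Z\rangle$, over all couplings of the gradient with $Z$. Put $\omega^2=\frac1T\sum_t\omega_t^2$. The run has width at most $D$ if $\omega^2\le D\,\mathbb E\|\nabla f(\hat w)\|^2$.

Every run has width at most $d$. If its gradients satisfy $\|g\|_1\le\sqrt k\|g\|$, we can take $m,D=O(k\log d)$ and $\tau=3/4$.

The two parameters can differ greatly. Suppose the sorted coordinate magnitudes are proportional to $j^{-p}$ for a fixed $p\in(1/2,1)$. Then $m=O(\log d)$ with constant $\tau$, while our bound on the width is $D=O(d^{2-2p}\log d)$.

## 4 Private FL without Decoding

### 4.1 The framework

Let $\operatorname{clip}(g)=g/\max(1,\|g\|/C)$. We study three methods. In the first two, $f$ is the average of $n$ client losses, and every client takes part in every round.

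- **DP-GD.** A trusted server averages the clipped gradients and adds $\mathcal N(0,\sigma^2I)$.
- **DPFL.** Each client adds $\mathcal N(0,n\sigma^2I)$ to its clipped gradient, and the server averages.
- **One-bit FL.** Each round draws $N$ fresh independent clients whose gradients have mean $\nabla f$. Thus $n=NT$.

For One-bit FL, put $\kappa=\tanh(\epsilon/2)$ and $\sigma_1=\sqrt{\pi/2}\,C/\kappa$. When $\epsilon\le1$, $\sigma_1$ is of order $C/\epsilon$.

**Algorithm 1: Client-side**

1. Receive $w^t$ and a fresh public vector $S_i\sim\mathcal N(0,I)$.
2. Clip: $g_i=\operatorname{clip}(\nabla f_i(w^t))$.
3. Send a random bit $y_i\in\{\pm1\}$ with mean $\kappa\,(\|g_i\|/C)\operatorname{sign}\langle S_i,g_i\rangle$.

**Algorithm 2: Server-side**

1. In round $t$, collect the bits of $N$ clients.
2. Update $w^{t+1}=w^t-\eta\frac{\sigma_1}N\sum_iy_iS_i$.

The server selects no coordinates and keeps no error memory.

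**Lemma 1.** One-bit FL is a run of noisy SGD with $\sigma^2=\sigma_1^2/N$ and $V^2=C^2+2\sigma^2$. The vector $\mu^t$ is the mean clipped gradient, and $\mathbb E\|u^t-\mu^t\|^2\le2\sigma^2$.

DP-GD and DPFL are runs with $V=C$. All three methods have $B=0$ if client gradients have norm at most $C$.

### 4.2 Privacy Analysis

**Theorem 1.** DP-GD is centrally $\rho$-zCDP when $\nu^2=2C^2/(n^2\rho)$. DPFL is locally $\rho$-zCDP when $\nu^2=2C^2/(n\rho)$. One-bit FL is locally $\epsilon$-DP and has $\nu^2=\sigma_1^2/n$.

Thus, for fixed $n$ and a fixed privacy budget, $\nu$ does not depend on $T$.

## 5 Convergence Analysis of Noisy SGD

We first treat arbitrary smooth objectives and then add compressibility. **All proofs are in the supplementary section.** Throughout, $0<\eta\le1/L$ and

$$\theta=\frac{\eta\sigma^2}2,\qquad \bar\nu^2=\nu^2\log(T+1),\qquad \gamma^2=\eta LV^2+\eta^2L^2\sigma^2d.$$

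The quantity $\gamma$ measures discretization and sampling error. Lemmas 2–4 assume $f\in C^2$. The theorems do not.

### 5.1 Convergence in Every Seminorm

**Step 1. Reduce the run to a Brownian motion with drift.** Draw $e^0\sim\mathcal N(0,\eta^2\sigma^2I)$ independently of the run, and define

$$e^{t+1}=(1-\eta L)e^t+\eta(u^t-\mu^t),\qquad a^t=\mu^t+Le^t.$$

Let $I_t=[(t+1)\eta,(t+2)\eta]$. By inserting independent Brownian bridges, construct a Brownian motion $W_s\sim\mathcal N(0,2\theta sI)$ with $W_\eta=e^0$ and increment $-\eta\sigma z^t$ over $I_t$. Put $a_s=a^t$ on $I_t$, and set

$$G_s=\int_\eta^sa_r\,dr,\qquad X_s=W_s-G_s,\qquad g_s=\nabla f(X_s),\qquad Y_s=X_s/s.$$

Let $\overline{\mathbb E}$ denote expectation with an additional independent time $s$, uniform on $[\eta,(T+1)\eta]$. The index $t$ is then the one with $s\in I_t$. We drop the subscript $s$ and write $|U|_2=(\overline{\mathbb E}\|U\|^2)^{1/2}$. Note that

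$$\overline{\mathbb E}[2\theta/s]=\bar\nu^2.\tag{2}$$

**Lemma 2.** We have $|g-\nabla f(w^t)|_2\le4\gamma$ and $|a-g|_2\le B+5\gamma$.

**Step 2. Bound the growth of entropy.** Call a vector field $\chi(s,x)$ *admissible* if, on each $I_t\times\mathbb R^d$ separately, it and its $x$-Jacobian are continuous and $O(1+\|x\|)$. Inside expectations, fields are evaluated at $(s,X_s)$.

**Lemma 3.** Every admissible $\chi$ satisfies

$$\overline{\mathbb E}\Big[\tfrac14\|a-\chi\|^2+\theta\operatorname{div}\chi-\tfrac12\langle\chi,Y\rangle\Big]\ge0.$$

The dimension does not appear, because entropy is measured relative to free Brownian motion.

**Step 3. Derive an approximate integration by parts.** Define

$$J(v)=\overline{\mathbb E}\big[\langle g,v\rangle-\theta\operatorname{div}v\big].$$

This quantity would vanish if $X$ had density proportional to $e^{-f/\theta}$. We bound it without assuming that the run mixes.

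**Lemma 4.** Let $K=\frac\Delta{\eta T}+\bar\nu\gamma\sqrt d+\frac12(B+5\gamma)^2$. Every admissible $v$ satisfies

$$J(v)\le\sqrt{2K+\bar\nu^2d/2}\;|v|_2,\tag{3}$$

$$J(v)\le\sqrt{2K+\bar\nu(\omega+4\gamma\sqrt d)}\;|v|_2-\tfrac12\overline{\mathbb E}\langle v,W/s\rangle.\tag{4}$$

**Step 4. Compare the gradient with a Gaussian vector.**

**Theorem 2.** There is a universal constant $c$ such that the following holds. For every run of noisy SGD with $\eta\le1/L$, and all nonrandom dictionaries $A_t$ with $m(A_t)\le m$,

$$\Big(\frac1T\sum_t\mathbb E\|\nabla f(w^t)\|_{A_t}^2\Big)^{1/2}\le\sigma\sqrt{\frac{\eta Lm}2}+c\sqrt{\frac\Delta{\eta T}+B^2+\gamma^2+R},$$

where

$$R=\min\big\{\bar\nu^2d,\ \ \bar\nu^2m+\bar\nu\omega+\bar\nu\gamma\sqrt d\big\}.$$

The leading constant is sharp. For $f=\frac L2\|w\|^2$ with exact gradients, $\nabla f(w^t)$ converges in law to $\mathcal N\big(0,\frac{\eta L\sigma^2}{2-\eta L}I\big)$. The remainder vanishes when $T\to\infty$ and then $\eta\to0$ with $\eta\sigma^2$ fixed.

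### 5.2 Convergence with Compressible Gradients

**Theorem 3.** Let $1\le m\le d$, $T_0=L\Delta/(m\nu^2)$, $T\ge\sqrt{T_0}$ and $\eta=\sqrt{T_0}/(LT)$. Suppose that the run is $(m,\tau)$-compressible.

(a) If $V\le2\sigma$, then

$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim\frac1\tau\Big(\nu\sqrt{L\Delta m}+\bar\nu^2d+\frac{L\Delta d}{mT}+B^2\Big).$$

(b) Suppose that the run has width at most $D$, where $m\le D\le d$. If $T\ge\frac d{D^2}\big(\sqrt{T_0}\,V^2/\nu^2+T_0d\big)$, then

$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim\frac{\nu\sqrt{L\Delta m}+B^2}\tau+\frac{\bar\nu^2D}{\tau^2}.$$

For DP-GD and DPFL, the conditions on $T$ and $V$ hold for polynomially large $T$, at no privacy cost. For constant $\tau$ and $B=0$, DP-GD therefore achieves

$$O\Big(\frac{C\sqrt{L\Delta m}}{n\sqrt\rho}\Big)+\tilde O\Big(\frac{C^2D}{n^2\rho}\Big).$$

The first term is the standard rate for a model with $m$ parameters. The second is the error of a single private gradient estimate in dimension $D$.

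For One-bit FL with $N=1$, part (a) applies with $T=n$. The dimension then enters only through terms of order $\tilde O(d/n)$, whereas (1) is of order $\sqrt{d/n}$.

The assumption must hold along the noisy run. A sparse minimizer is not enough. In the quadratic example above, the minimizer is zero, but the gradients along the run are incompressible.

## 6 Large Steps and the Impact of Clipping

We now use information about the set $\mathcal G=\{\nabla f(w):w\in\mathbb R^d\}$ of all gradients.

### 6.1 A Sharper Descent Lemma

**Lemma 5.** For all $w,\xi\in\mathbb R^d$ and $0<\eta\le1/L$,

$$f\big(w-\eta(\nabla f(w)+\xi)\big)\le f(w)-\frac\eta2\|\nabla f(w)\|^2+\frac\eta2\Big(\|\xi\|^2-\operatorname{dist}(-\xi,\mathcal G)^2\Big).$$

The classical lemma lacks the distance term. That term cancels almost all of an error that is nearly orthogonal to every gradient.

### 6.2 One-bit FL with Few Rounds

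For a target accuracy $\alpha>0$, define

$$A_\alpha=\Big\{\frac h{\max(\alpha,\|h\|)}:h\in\mathcal G\Big\},\qquad B_\alpha^2=\frac1T\sum_t\mathbb E\|\mu^t-\nabla f(w^t)\|_{A_\alpha}^2.$$

**Theorem 4.** Run One-bit FL with $\eta=1/L$, $T\ge L\Delta/\alpha^2$ and $N\ge\sigma_1^2(m(A_\alpha)+2)/\alpha^2$. Then

$$\mathbb E\|\nabla f(\hat w)\|^2\le6\alpha^2+3B_\alpha^2.$$

Moreover, suppose that $\|h\|_1\le\sqrt k\max(\alpha,\|h\|)$ for all $h\in\mathcal G$, in some orthonormal basis. Then $\|x\|_{A_\alpha}\le2\|\operatorname{Top}_k(x)\|$ in that basis, and $m(A_\alpha)\lesssim k\log(ed/k)$.

In the latter case, only the $k$ largest coordinates of the clipping bias matter. The basis need not be known. This is in the spirit of the adaptive clipping rule of Zhang, Xie, and Yin (2024), which also monitors clipping error on $k$ coordinates.

## 7 A Lower Bound for Unknown Dictionaries

**Theorem 5.** Let $128\le D\le d$ be an integer and let $\rho\le1$. Consider either of the following:

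- a centrally $\rho$-zCDP algorithm for the average of $n$ client losses, with $\nu_0^2=C^2/(n^2\rho)$;
- a sequential protocol for the expected loss, in which each of $n$ i.i.d. clients sends one $\rho$-zCDP message of any length, with $\nu_0^2=C^2/(n\rho)$.

There is an instance on which its output satisfies

$$\mathbb E\|\nabla f(\hat w)\|^2\ge10^{-4}\min\{\nu_0^2D,\ C^2,\ L\Delta\}.$$

In this instance, client gradients have norm at most $C$, and $f$ is $L$-smooth with gap at most $\Delta$. Every run on it is $(1,3/4)$-compressible and has width at most $D$.

Suppose that $\tau\le3/4$ is constant, $\nu D\ge\sqrt{L\Delta m}$ and $\nu^2D\le\min(C^2,L\Delta)$. Then Theorems 3(b) and 5 match for DP-GD up to the factor $\log(T+1)$. In this regime, no private algorithm gains more than that factor by learning the dictionary. Theorem 3(a) gives the same conclusion for One-bit FL with $D=d$, provided $\epsilon\le1$ and $L\Delta\le m\sigma_1^2$.

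The lower bound does not apply to a decoder that is given the dictionary in advance.

## 8 Conclusion

When the gradients along a run are compressible, the leading privacy cost of noisy SGD is governed by the complexity of the compressor. The algorithm needs only this complexity, to set its step size. With enough rounds, the additional cost is that of estimating one gradient, and this cost is necessary when the compressor is unknown. We have not determined the optimal dependence on $\tau$, or whether the term $\nu\sqrt{L\Delta m}$ is optimal among all algorithms.

## Supplementary: Proofs

### A. The examples of Section 3.3

Let $A$ be a union of $M$ unit balls of $k$-dimensional subspaces. For each corresponding projection $P$, we have $\mathbb Ee^{\|PZ\|^2/4}=2^{k/2}$. Jensen's inequality gives

$$m(A)\le4\log M+2k\log2.$$

This proves the first two rows of Table 1. For the last row, take the lines through the at most $2^k$ outputs of $Q_t$. The projection of $g$ on the line through $Q_t(g)$ has squared norm at least $\tau\|g\|^2$. For the third row, use $\|Z\|_A^2\le k\|Z\|_{\rm op}^2$ and the standard bound $\mathbb E\|Z\|_{\rm op}^2\lesssim d_1+d_2$.

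Now suppose $\|g\|_1\le\sqrt k\|g\|$. Then $\omega_t^2\le k\,\mathbb E\|Z\|_\infty^2\,\mathbb E\|g\|^2$, which bounds the width. Split $g$ into its top $k$ coordinates $g'$ and the remainder $g''$. Then

$$\|g''\|^2\le\frac{\|g'\|_1\|g''\|_1}k\le\frac{\|g\|_1^2}{4k}\le\frac{\|g\|^2}4,$$

so $\tau=3/4$. The power-law example follows from $\sum_jj^{-2p}=O(1)$ and $\sum_{j\le d}j^{-p}=O(d^{1-p})$.

### B. Proofs of Lemma 1 and Theorem 1

Condition on the past and on $g_i$. Let $q=g_i/\|g_i\|$, or any fixed unit vector if $g_i=0$. Write $S_i=\zeta q+S^\perp$ with $S^\perp\perp q$.

The pair $(\zeta,y_i)$ is independent of the symmetric vector $S^\perp$. Hence $z_i=\zeta q+y_iS^\perp$ is standard Gaussian. We have

$$\sigma_1y_iS_i=u_i+\sigma_1z_i,\qquad u_i=\sigma_1(y_i-1)\zeta q.$$

Since $\mathbb E|\zeta|=\sqrt{2/\pi}$, the conditional mean of $u_i$ is $g_i$. Since $\mathbb E[y_i\zeta^2]=0$, its conditional second moment is $2\sigma_1^2$. Clients are independent given the past. Taking $u^t=\frac1N\sum_iu_i$ and $z^t=N^{-1/2}\sum_iz_i$ proves Lemma 1.

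The sensitivities of DP-GD and DPFL are $2C/n$ and $2C$. Composition over $T$ rounds gives their privacy guarantees. In One-bit FL, for every $S_i$ and $w^t$, each value of the bit has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$. The ratio of these bounds is $e^\epsilon$. ∎

### C. Proof of Lemma 2

The vector $u^t-\mu^t$ has mean zero given $\mathcal F_t$ and $e^0$. Therefore

$$\mathbb E\|e^{t+1}\|^2\le(1-\eta L)\,\mathbb E\|e^t\|^2+\eta^2V^2.$$

Induction gives $L^2\,\mathbb E\|e^t\|^2\le\gamma^2$, and hence $(\mathbb E\|a^t\|^2)^{1/2}\le V+\gamma$.

The sequence $x^t=w^t+e^t$ satisfies $x^{t+1}=x^t-\eta a^t-\eta\sigma z^t$. Thus $x^t=X_{(t+1)\eta}$, and

$$L|X-x^t|_2\le\eta L(V+\gamma)+\eta L\sigma\sqrt d\le3\gamma.$$

So $L|X-w^t|_2\le4\gamma$, and smoothness gives the first claim. The second follows from $|a-\nabla f(w^t)|_2\le B+\gamma$. ∎

### D. Proof of Lemma 3

Let $H$ denote differential entropy. The increments of $W$ within $I_t$ are independent of $(x^t,a^t)$. Each $X_s$ is square integrable and has an independent nondegenerate Gaussian summand. All entropies below are therefore finite.

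Fix an admissible $\psi$ and times $s,s+\delta\in I_t$. Write $X=X_s$ and

$$X'=X_{s+\delta}=X-\delta a^t+\sqrt{2\theta\delta}\,z,$$

where $z$ is standard Gaussian and independent of $(X,a^t)$. Conditioning further on $a^t$ gives

$$H(X'\mid X)\ge\tfrac d2\log(4\pi e\theta\delta).$$

Write $\psi'=\psi(s+\delta,X')$. Compare the conditional law of $X$ given $X'$ with $\mathcal N(X'+\delta\psi',2\theta\delta I)$. Nonnegativity of the KL divergence gives

$$H(X\mid X')\le\tfrac d2\log(4\pi\theta\delta)+\frac{\mathbb E\|X-X'-\delta\psi'\|^2}{4\theta\delta}.$$

Gaussian integration by parts gives $\mathbb E\langle z,\psi'\rangle=\sqrt{2\theta\delta}\,\mathbb E\operatorname{div}\psi'$. So the last numerator equals

$$2\theta\delta d+\delta^2\,\mathbb E\big[\|a^t-\psi'\|^2+4\theta\operatorname{div}\psi'\big].$$

Since $H(X')-H(X)=H(X'\mid X)-H(X\mid X')$, we obtain

$$\theta\big(H(X')-H(X)\big)\ge-\delta\,\mathbb E\big[\tfrac14\|a^t-\psi'\|^2+\theta\operatorname{div}\psi'\big].$$

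By dominated convergence, the expectation is continuous in time on each $I_t$. Sum over partitions and let their mesh tend to zero. With $s_*=(T+1)\eta$, this gives

$$\theta\big(H(X_{s_*})-H(X_\eta)\big)\ge-\eta T\,\overline{\mathbb E}\big[\tfrac14\|a-\psi\|^2+\theta\operatorname{div}\psi\big].\tag{5}$$

Next define

$$M(s)=\frac{\mathbb E\|X_s\|^2}{4s}+\frac{\theta d}2\log(4\pi\theta s).$$

Comparison with $\mathcal N(0,2\theta sI)$ shows that $\theta H(X_s)\le M(s)$, with equality at $s=\eta$. Itô's formula gives

$$M'(s)=\mathbb E\big[-\tfrac12\langle a,Y\rangle-\tfrac14\|Y\|^2+\theta d/s\big].$$

The left side of (5) is at most $\int_\eta^{s_*}M'(s)\,ds$. Hence

$$\overline{\mathbb E}\big[\tfrac14\|a-\psi\|^2+\theta\operatorname{div}\psi-\tfrac12\langle a,Y\rangle-\tfrac14\|Y\|^2+\theta d/s\big]\ge0.$$

Take $\psi(s,x)=\chi(s,x)-x/s$ and expand the square. The terms in $\langle a,Y\rangle$, $\|Y\|^2$ and $d$ cancel, which leaves the claim. ∎

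### E. Proof of Lemma 4

Smoothness gives $\mathbb Ef(X_\eta)\le f(0)+L\eta^2\sigma^2d/2$. Itô's formula for $f(X_s)$ then yields

$$\overline{\mathbb E}\big[\langle a,g\rangle-\theta\operatorname{tr}\nabla^2f(X)\big]\le\frac\Delta{\eta T}+\frac{\eta L\sigma^2d}{2T}\le\frac\Delta{\eta T}+\bar\nu\gamma\sqrt d=:P.\tag{6}$$

The last step uses $\eta L\sigma\sqrt d\le\gamma$ and $\sigma/(2T)\le\bar\nu$.

Put $b=(a-g)/2$. By Lemma 2, $P+2|b|_2^2\le K$. Apply Lemma 3 with $\chi=2v-\nabla f$, and use the identity

$$\tfrac14\|a+g-2v\|^2=\langle a,g\rangle-2\langle g,v\rangle+\|v-b\|^2.$$

Together with (6), this gives

$$2J(v)\le P+\overline{\mathbb E}\big[\|v-b\|^2+\langle g/2-v,Y\rangle\big].\tag{7}$$

*Proof of (3).* Apply (7) to the field $v+x/(4s)$. By (2), the left side becomes

$$2J(v)+\tfrac12\overline{\mathbb E}\langle g,Y\rangle-\bar\nu^2d/4.$$

The terms in $\langle g,Y\rangle$ on the two sides cancel, and we get

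$$2J(v)\le P+\frac{\bar\nu^2d}4+\overline{\mathbb E}\Big[\|v-b\|^2-\tfrac12\langle v+b,Y\rangle-\tfrac3{16}\|Y\|^2\Big].$$

The last two terms sum to at most $\frac13\|v+b\|^2$. By the parallelogram law,

$$2J(v)\le K+\bar\nu^2d/4+2|v|_2^2.$$

Replace $v$ by $\lambda v$, divide by $2\lambda$, and minimize over $\lambda>0$. This proves (3).

*Proof of (4).* Substitute $Y=W/s-G/s$ into (7). Since $G'=a$ and $G_\eta=0$, integration by parts gives, along each path,

$$\int_\eta^{s_*}\langle a,G/s\rangle\,ds=\frac{\|G_{s_*}\|^2}{2s_*}+\frac12\int_\eta^{s_*}\|G/s\|^2\,ds.$$

Using $v-g/2=v+b-a/2$, we conclude that

$$\overline{\mathbb E}\langle v-g/2,G/s\rangle\le\overline{\mathbb E}\big[\langle v+b,G/s\rangle-\tfrac14\|G/s\|^2\big]\le|v+b|_2^2.$$

For fixed $s$, the vector $W_s/s$ is Gaussian with covariance $(2\theta/s)I$. Definition 3, Lemma 2, equation (2) and Cauchy–Schwarz give

$$\overline{\mathbb E}\langle g,W/s\rangle\le\overline{\mathbb E}\big[\omega_t\sqrt{2\theta/s}\big]+4\gamma\bar\nu\sqrt d\le\bar\nu(\omega+4\gamma\sqrt d).$$

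Thus (7) implies

$$2J(v)+\overline{\mathbb E}\langle v,W/s\rangle\le K+\tfrac12\bar\nu(\omega+4\gamma\sqrt d)+2|v|_2^2.$$

The left side is linear in $v$. The same rescaling proves (4). ∎

### F. Proof of Theorem 2

We may assume $f\in C^2$. Otherwise, keep the run fixed and replace $f$ by $\mathbb Ef(\cdot+\delta Z)$. This function is $L$-smooth, and its values and gradients converge uniformly to those of $f$ as $\delta\to0$. Both sides of the claimed inequality therefore converge.

Put

$$\Phi_t=\tfrac12\|\cdot\|_{A_t}^2,\qquad \mathsf a^2=\overline{\mathbb E}\|g\|_{A_t}^2,\qquad \mathsf b^2=L\theta m.$$

With an independent $Z$ and $0\le r\le1$, define

$$\Psi(r)=\overline{\mathbb E}\,\Phi_t\big(rg+\sqrt{(1-r^2)L\theta}\,Z\big).$$

This function is continuous, $\Psi(1)=\mathsf a^2/2$ and $\Psi(0)\le\mathsf b^2/2$. For $0<r<1$, let

$$h_r(y)=\mathbb E_Z\nabla\Phi_t\big(ry+\sqrt{(1-r^2)L\theta}\,Z\big).$$

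Here $\nabla\Phi_t$ exists almost everywhere. Gaussian convolution makes $h_r$ smooth. Both $h_r$ and its Jacobian $\nabla h_r$ grow at most linearly, locally uniformly in $r$. Convexity of $\Phi_t$ gives $\nabla h_r\succeq0$. By the heat equation,

$$\Psi'(r)=\overline{\mathbb E}\big[\langle g,h_r(g)\rangle-L\theta\operatorname{tr}\nabla h_r(g)\big].$$

The field $v=h_r\circ\nabla f$ is admissible. Since $\nabla^2f\preceq LI$,

$$\operatorname{div}v=\operatorname{tr}(\nabla h_r\,\nabla^2f)\le L\operatorname{tr}\nabla h_r.$$

Consequently $\Psi'(r)\le J(v)$.

Almost everywhere, $|\langle\nabla\Phi_t(y),x\rangle|\le\|y\|_{A_t}\|x\|_{A_t}$ for all $x$. It follows that

$$|\langle h_r(y),x\rangle|\le(\|y\|_{A_t}+\mathsf b)\,\|x\|_{A_t}.$$

Using $\|x\|_{A_t}\le\|x\|$ and (2), we obtain

$$|v|_2\le\mathsf a+\mathsf b,\qquad \big|\overline{\mathbb E}\langle v,W/s\rangle\big|\le(\mathsf a+\mathsf b)\,\bar\nu\sqrt m.$$

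Lemma 4 now gives $\Psi'(r)\le(\mathsf a+\mathsf b)E$, where

$$E=\min\Big\{\sqrt{2K+\bar\nu^2d/2},\ \ \sqrt{2K+\bar\nu(\omega+4\gamma\sqrt d)}+\tfrac12\bar\nu\sqrt m\Big\}.$$

Integrating over $r$ gives $\mathsf a^2-\mathsf b^2\le2(\mathsf a+\mathsf b)E$, so $\mathsf a\le\mathsf b+2E$. By Lemma 2, the left side of the theorem is at most $\mathsf b+2E+4\gamma$.

Finally, use $2\bar\nu\gamma\sqrt d\le\gamma^2+\bar\nu^2d$ in the first entry of the minimum. This shows that $E^2\lesssim\Delta/(\eta T)+B^2+\gamma^2+R$. ∎

### G. Proof of Theorem 3

The step size satisfies $\eta\le1/L$, and

$$\eta L\sigma^2m=\frac\Delta{\eta T}=\nu\sqrt{L\Delta m},\qquad \gamma^2=\frac{\sqrt{T_0}\,V^2+T_0\nu^2d}T.$$

Let $\mathsf g^2=\mathbb E\|\nabla f(\hat w)\|^2$, which is finite. Theorem 2 and Definition 2 give

$$\tau\mathsf g^2\lesssim\nu\sqrt{L\Delta m}+B^2+\gamma^2+R.$$

In case (a), $\gamma^2\le4\nu\sqrt{L\Delta/m}+L\Delta d/(mT)$ and $R\le\bar\nu^2d$. The claim follows.

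In case (b), the condition on $T$ says that $\gamma\sqrt d\le\nu D$. Since $m\le D\le d$, this gives $\gamma^2+R\lesssim\bar\nu^2D+\bar\nu\sqrt D\,\mathsf g$. Solving the resulting quadratic inequality for $\mathsf g$ proves the claim. ∎

### H. Proofs of Lemma 5 and Theorem 4

Write $g=\nabla f(w)$ and

$$\Gamma(\xi)=\|\xi\|^2-\operatorname{dist}(-\xi,\mathcal G)^2=\sup_{h\in\mathcal G}\big(-2\langle h,\xi\rangle-\|h\|^2\big).$$

Start from the new point $x(0)=w-\eta(g+\xi)$ and solve

$$x'(s)=\eta\big(\xi+\nabla f(x(s))\big),\qquad0\le s\le1.$$

The solution exists because $\nabla f$ is Lipschitz. Put $h(s)=\nabla f(x(s))$ and $\bar h=\int_0^1h(s)\,ds$. By the definition of $\Gamma$ and Jensen's inequality,

$$f(x(0))=f(x(1))-\eta\int_0^1\langle h,\xi+h\rangle\,ds\le f(x(1))+\frac\eta2\Gamma(\xi)-\frac\eta2\|\bar h\|^2.$$

The error $\xi$ cancels at the endpoint: $x(1)=w+\eta(\bar h-g)$. Smoothness and $\eta L\le1$ give

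$$f(x(1))\le f(w)+\eta\langle g,\bar h-g\rangle+\frac\eta2\|\bar h-g\|^2=f(w)+\frac\eta2\big(\|\bar h\|^2-\|g\|^2\big).$$

Combining the two inequalities proves Lemma 5.

For $h\in\mathcal G$, we have

$$2|\langle h,\xi\rangle|\le2\max(\alpha,\|h\|)\,\|\xi\|_{A_\alpha}\le\alpha^2+\|h\|^2+\|\xi\|_{A_\alpha}^2.$$

Hence $\Gamma(\xi)\le\alpha^2+\|\xi\|_{A_\alpha}^2$. Apply Lemma 5 in round $t$ with

$$\xi=(\mu^t-\nabla f(w^t))+(u^t-\mu^t)+\sigma z^t.$$

Summing over rounds and using Lemma 1 gives

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2L\Delta}T+\alpha^2+3B_\alpha^2+3\sigma^2\big(2+m(A_\alpha)\big)\le6\alpha^2+3B_\alpha^2.$$

For the final claim, each $q\in A_\alpha$ has $\|q\|\le1$ and $\|q\|_1\le\sqrt k$. Every coordinate of $x$ outside its top $k$ has magnitude at most $\|\operatorname{Top}_k(x)\|/\sqrt k$. Thus $|\langle q,x\rangle|\le2\|\operatorname{Top}_k(x)\|$, and Section A bounds $m(A_\alpha)$. ∎

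### I. Proof of Theorem 5

Let $\alpha^2=10^{-4}\min\{\nu_0^2D,C^2,L\Delta\}$ and $r=12\alpha/L$. Write $\bar w$ for the projection of $w$ on the first $D$ coordinates. For a unit vector $q$ supported on those coordinates, define

$$\ell_q(w)=\tfrac12\sqrt{r^2+\|\bar w\|^2}-\langle q,w\rangle,\qquad f_q=\varphi\circ\ell_q.$$

Here $\varphi$ vanishes on $(-\infty,-r]$, and $\varphi'(x)=4\alpha\min\{1,(1+x/r)_+\}$.

*Properties of the objectives.* The vector $\nabla\ell_q$ is within distance $1/2$ of $-q$. Its norm therefore lies in $[1/2,3/2]$, and its angle with $-q$ is at most $30^\circ$. So the dictionary $\{q\}$ captures three quarters of the energy of every gradient of $f_q$. All gradients lie in a fixed $D$-dimensional subspace, so the width is at most $D$.

The map $\nabla\ell_q$ is $1/(2r)$-Lipschitz. Hence $\nabla f_q$ is Lipschitz with constant $9\alpha/r+2\alpha/r\le L$. Also $\|\nabla f_q\|\le6\alpha$, $f_q\ge0$ and $f_q(0)=48\alpha^2/L\le\Delta$.

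*The clients.* We pad with zero losses, as in Bassily, Smith, and Thakurta (2014). Put $p=6\alpha/C<1$.

- In the local case, a client holds $f_q/p$ with probability $p$, and zero otherwise.
- In the central case, $k=\lceil pn\rceil$ clients hold $nf_q/k$, and the rest hold zero.

In both cases the objective is $f_q$, and client gradients have norm at most $C$.

*Information required.* Suppose that $\mathbb E\|\nabla f_q(\hat w)\|^2<\alpha^2$ for every $q$. Then $\|\nabla f_q(\hat w)\|<2\alpha$ with probability at least $1/2$. On this event $\ell_q(\hat w)<0$, and so

$$\langle q,\hat w\rangle>\|\bar{\hat w}\|/2.\tag{8}$$

Let $P_q$ be the law of the output, and let $P_0$ be its law when all losses are zero. Draw $q$ uniformly from the unit sphere of $\mathbb R^D$. Under $P_0$, the output is independent of $q$. The spherical cap bound $\Pr[q_1\ge x]\le e^{-Dx^2/2}$ (Ball 1997) shows that (8) then has probability at most $e^{-D/8}$. Data processing gives

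$$\mathbb E_q\operatorname{KL}(P_q\|P_0)\ge D/16-\log2\ge D/32.\tag{9}$$

*Local case.* Condition on the public randomness and the earlier messages. Let $Q_1$ and $Q_0$ be the laws of the next message on the inputs $f_q/p$ and zero. Privacy at order two gives

$$\operatorname{KL}\big(pQ_1+(1-p)Q_0\,\|\,Q_0\big)\le p^2\chi^2(Q_1\|Q_0)\le p^2(e^{2\rho}-1)\le7\rho p^2.$$

The chain rule and (9) imply $7n\rho p^2\ge D/32$. Thus $\alpha^2\ge\nu_0^2D/8064$, a contradiction.

*Central case.* Group privacy and (9) give $k^2\rho\ge D/32\ge4$. Hence $k\ge2$ and $pn\ge k/2$. Thus $\alpha^2\ge\nu_0^2D/4608$, again a contradiction. ∎
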